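\documentclass{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\def\TT{\mathbb T}
\def\RR{\mathbb R}
\def\ZZ{\mathbb Z}
\def\XX{\mathbb X}
\def\GG{\mathbb G}
\def\EE{\mathbb E}
\def\Prob{\mathsf{Prob}}
\def\m{\mathfrak m}
\def\e{\mathbf e}
\def\w{\mathbf w}
\def\one{\mathbf 1}
\def\LL{\mathcal L}
\def\VV{\mathcal V}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}

\begin{document}
\title{Exponential Analysis at the Gaussian Rate under Arbitrary Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Impulsive interference in radar and imaging raises the following question. Suppose that
$$
y_\ell=\sum_{k=1}^K A_k\exp(-i\ell\lambda_k)+\epsilon_\ell,\qquad |\ell|<n,
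$$
where the $\epsilon_\ell$ are independent and have a common unknown law, possibly without any finite moment. Can $K$, the $\lambda_k$ and the $A_k$ be found as well as under Gaussian noise? We prove that they can, up to constant factors, for as many as $n^{1-\varepsilon}$ sources with arbitrary phases, subject to an identifiability condition and a mild bound on the amplitudes. If $V$ is a median of $|\epsilon_\ell|$, then a separation of order $1/n$ and amplitudes of order $V\sqrt{(\log n)/n}$ suffice, and every frequency is found with error $\mathcal O(V\sqrt{\log n}/(|A_k|n^{3/2}))$. No method can handle more than $\mathcal O(n/\log n)$ sources in this generality. The general estimator involves an exhaustive search. We also give an algorithm, based on clipping and localized kernels, that attains these rates in nearly linear time for up to $c\sqrt{n/\log n}$ sources without moments, and for up to $cn/\log n$ sources when the variance is finite.
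\end{abstract}

\section*{Nomenclature}
\begin{tabular}{ll}
$K$, $A_k$, $\lambda_k$ & number of sources, their amplitudes and their frequencies\\
$M$, $\m$ & $\sum_k|A_k|$ and $\min_k|A_k|$\\
$K^*$, $M^*$ & known upper bounds for $K$ and $M$, with $K^*$ an integer\\
$\eta$ & lower bound in $(0,\pi]$ for the distances between the $\lambda_k$\\
$\delta$, $\Lambda$ & failure probability in $(0,1)$, and $\log(n/\delta)$\\
$H$, $\Phi_n$, $\sigma_n$ & filter, localized kernel and reconstruction operator, \eqref{eq:kernel}\\
$\psi$, $\psi_h$, $\omega$ & clipping functions and truncated second moment, \eqref{eq:clip}\\
$\XX_N$ & the grid $\{2\pi j/N: 0\le j<N\}$
\end{tabular}

\section{Introduction}\label{sec:intro}
In tomography, array processing and radar, one has to determine the number of terms and the parameters of a sum
\begin{equation}\label{eq:multi}
f(\mathbf x)=\sum_{k=1}^K A_k\exp(-i\langle\mathbf x,\w_k\rangle),\qquad \mathbf x,\w_k\in\RR^q,
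\end{equation}
from finitely many noisy values. Sampling along lines reduces this to the univariate problem in the abstract.

Mhaskar, Kitimoon and Raj \cite{MKR} solve the univariate problem by thresholding a filtered Fourier sum of the kind studied in \cite{MP}. Their main theorem assumes that the noise is sub-Gaussian with parameter $V$, and that
\begin{equation}\label{eq:MKR}
n\eta\ge 4C_S,\qquad \m\gtrsim V\sqrt{\Lambda/n},\qquad\text{where } C_S=(16ML/\m)^{1/S}.
\end{equation}
Here $S\ge2$ and $L\ge1$ describe the decay of the kernel. With probability at least $1-\delta$, the method then finds $K$ and locates each frequency within $2C_S/n$.

For light tailed noise, sharper conclusions are known. Frequency errors of order $n^{-3/2}$, up to logarithms, are proved for atomic norm minimization in \cite{LiTang}, for ESPRIT in \cite{DELZ}, and for Gradient-MUSIC in \cite{FLL}. The last paper requires only $n\eta\ge8\pi$. We therefore concentrate on the hypothesis about the noise.

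Much less is known once that hypothesis is dropped. The statistical literature on heavy tails, for example \cite{NIK,LiSong,KP,NK}, gives asymptotic results for a fixed signal. Fernandez-Granda, Tang, Wang and Zheng \cite{FTWZ} separate up to $cn/\Lambda^2$ sinusoids exactly from as many outliers. Their theorem assumes random phases and no further noise. Chen and De \cite{CD} tolerate a constant fraction of randomly placed outliers. They use about $K^2$ samples, and their amplitudes must exceed the noise on an individual inlier.

The result closest in spirit to ours is that of d'Orsi et al.\ \cite{dOrsi}. It gives the Gaussian $\ell^2$ error for sparse regression under symmetric noise without moments, provided that the design is well spread. Even for frequencies on a grid, two obstacles remain. First, $K$ exponentials can add up to a Dirac comb that vanishes at all but about $2n/K$ samples, so the spreadness hypothesis limits $K$ to about $\sqrt{n/\log n}$. Second, an $\ell^2$ bound guarantees the detection of every source only if $\m\gtrsim V\sqrt{K\Lambda/n}$, which is worse than \eqref{eq:MKR} by a factor $\sqrt K$.

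In this paper we overcome both obstacles, for frequencies off the grid. Theorem~\ref{theo:main} retains the amplitude condition in \eqref{eq:MKR}, but with $V$ merely a \emph{median} of the size of the noise. It applies to $n^{1-\varepsilon}$ sources, uses a separation that does not involve $M/\m$, and gives each source the accuracy that is optimal for Gaussian noise. To our knowledge, no earlier result gives such source by source guarantees without moments for a growing number of sources. Theorem~\ref{theo:fast} gives a nearly linear time algorithm in a range of $K$ determined by the tails of the noise. Theorem~\ref{theo:lower} shows that the number of sources in Theorem~\ref{theo:main} is optimal up to logarithms.

Several ingredients are borrowed. Clipping of residuals goes back to Huber \cite{Huber}, and its use for sub-Gaussian confidence under finite variance to Catoni \cite{Catoni}. Iterative refinement with a localized kernel appears in \cite{Moitra,EW}, and repeated halving of the largest spectral error in \cite{IK}. Our chaining lemma follows Rudelson and Vershynin \cite{RV}. Coordinates of $M$-estimators are studied in \cite{LBE} by perturbing one observation at a time. Sample splitting is a familiar route to entrywise bounds; see, e.g., \cite{CLTZ}. The comb is the extremal example of Donoho and Stark \cite{DS}, and it is also used in \cite{FTWZ}. The steps we believe to be new are the self-bounding estimate in Lemma~\ref{lem:flip}, the nonlinear test in Proposition~\ref{prop:block}, and their use to reduce the number of undetected sources by a power of $n$ with each block of samples.

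Section~\ref{sec:model} describes the measurement model, and Section~\ref{sec:background} collects facts about kernels and probability. The theorems are stated and proved in Section~\ref{sec:main}. Section~\ref{sec:multi} returns to several variables.

\section{System model}\label{sec:model}
In the tomographic model of \cite[Section~2]{MKR}, a scene consists of point scatterers with positions $\w_k$ and reflectivities $A_k$. Dividing the received spectrum by the transmitted one produces noisy values of \eqref{eq:multi}. On a line $\mathbf x=\Delta'+\ell\Delta$, these form a univariate sum with frequencies $\langle\Delta,\w_k\rangle$ and amplitudes $A_k\exp(-i\langle\Delta',\w_k\rangle)$.

Interference or a sensor fault can make some of the measurements wrong by an enormous amount. A sub-Gaussian parameter, if it exists at all, then reflects the size of these errors rather than the quality of a typical measurement. We assume only that the errors are independent and identically distributed.

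\section{Theoretical background}\label{sec:background}
Let $\TT=\RR/(2\pi\ZZ)$, and let $|x|$ be the distance from $x\in\TT$ to $0$. We write $\e_\lambda$ for the sequence $(e^{-i\ell\lambda})_\ell$ and $\one=\e_0$. Products and functions of sequences are taken entry by entry.

\medskip\noindent\textbf{Point source separation problem.}
\textit{Let $f=\sum_{k=1}^KA_k\e_{\lambda_k}$, where $K\ge1$ and $|\lambda_k-\lambda_j|\ge\eta$ for $j\ne k$. Recover $K$ and the pairs $(A_k,\lambda_k)$ from $y_\ell=f_\ell+\epsilon_\ell$, $|\ell|<n$, where the $\epsilon_\ell$ are i.i.d.\ complex random variables with an unknown law.}
\medskip

A source at frequency $0$ cannot be distinguished from a shift of the noise, so some convention is needed. Either of the following will do, and the estimator is told which one is in force.
\begin{itemize}
\item[(I1)] The variables $\epsilon_0$ and $-\epsilon_0$ have the same law.
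\item[(I2)] The noise is unrestricted, and $|\lambda_k|\ge\eta$ for every $k$.
\end{itemize}

Let $H$ be the convolution of the indicator of $[-3/4,3/4]$ with the bump $\exp(-1/(1-16t^2))$, $|t|<1/4$, normalized to have integral $1$. Then $H$ is even, takes values in $[0,1]$, equals $1$ on $[-1/2,1/2]$, and vanishes outside $(-1,1)$. As in \cite{MKR}, put
\begin{equation}\label{eq:kernel}
\hbar_n^{-1}=\sum_{|\ell|<n}H(\ell/n),\qquad
\sigma_n(z)(x)=\hbar_n\sum_{|\ell|<n}H(\ell/n)z_\ell e^{i\ell x},\qquad \Phi_n=\sigma_n(\one).
\end{equation}
Thus $n\le\hbar_n^{-1}\le2n$ and $\sigma_n(\e_\lambda)=\Phi_n(\cdot-\lambda)$.

\medskip\noindent\textbf{Constant convention.}
\textit{All constants are absolute. We write $A\lesssim B$ for $A\le cB$, where $c>0$ may change from line to line, and $A\sim B$ for two-sided bounds. The constants $\vartheta,\kappa,D,\gamma_0,C_0,C_1,\ldots$ keep their values once chosen. In each theorem, $C$ is chosen last and is sufficiently large. In particular, $n\eta\ge C$ forces $n$ to be large.}
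\medskip

For a trigonometric polynomial $P$ of order $<n$, Bernstein's inequality gives
\begin{equation}\label{eq:bern}
\|P'\|_\infty\le n\|P\|_\infty,\qquad\text{and hence}\qquad\|P\|_\infty\le5\max_{x\in\XX_{4n}}|P(x)|.
\end{equation}
The kernel $\Phi_n$ is real and even, $\Phi_n(0)=1$, and $|\Phi_n^{(j)}|\le n^j$. For $n\ge4$ we have $\varphi_n:=-\Phi_n''(0)\sim n^2$, and there is $\vartheta>0$ such that
\begin{align}
|\Phi_n^{(j)}(x)|&\lesssim n^j\exp\big(-2\vartheta\sqrt{n|x|}\big),\qquad j=0,1,2,\label{eq:loc}\\
|\Phi_n(x)|&\le1-c\min(1,n^2|x|^2).\label{eq:peak}
\end{align}
Indeed, the functions $t^jH(t)$ belong to the Gevrey class of order $2$. Their Fourier transforms therefore decay like $\exp(-c\sqrt{|\xi|})$, and Poisson summation gives \eqref{eq:loc}. For \eqref{eq:peak}, use $|\Phi_n(x)|\le1-\hbar_n(\mathcal D(0)-|\mathcal D(x)|)$, where $\mathcal D(x)=\sum_{|\ell|\le n/2}e^{i\ell x}$ is a Dirichlet kernel.

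The linear operator $\sigma_n$ does not suppress heavy tailed noise, because $\|\sigma_n(\epsilon)\|_\infty\ge\max_{|\ell|\le n/2}|\epsilon_\ell|/(2n)$. For Cauchy noise, this does not even tend to $0$ in probability. We will therefore clip. Let $\psi$ be the odd function with $\psi'(t)=\min(1,(3-|t|)_+)$. Then $\psi(t)=t$ on $[-2,2]$, $|\psi|\le5/2$, and both $\psi$ and $\psi'$ are $1$-Lipschitz. For $h>0$ and complex $z$, define
\begin{equation}\label{eq:clip}
\psi_h(z)=h\psi(\Re z/h)+ih\psi(\Im z/h),\qquad \omega(h)=\EE\min(1,|\epsilon_0|^2/h^2).
\end{equation}
For every law, $\omega(h)$ decreases to $0$ as $h\to\infty$.

\subsection{Probabilistic background}
We use four standard facts. Below, $\xi=(\xi_\ell)$ is a vector of independent uniform signs, independent of the other variables, and $r\ge1$.
\begin{itemize}
\item[(P1)] \emph{Bernstein's moment bound} \cite[Chapter~2]{BLM}. If the $Z_\ell$ are independent and centered, with $|Z_\ell|\le1$, then $\|\sum Z_\ell\|_{L^r}\lesssim(r\sum\EE|Z_\ell|^2)^{1/2}+r$.
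\item[(P2)] \emph{Symmetrization and contraction} \cite[Lemma~6.3, Theorem~4.12]{LT}. For independent bounded processes $Z_\ell(a)$,
$$\Big\|\sup_a\Big|\sum(Z_\ell(a)-\EE Z_\ell(a))\Big|\Big\|_{L^r}\le2\Big\|\sup_a\Big|\sum\xi_\ell Z_\ell(a)\Big|\Big\|_{L^r}.$$
If $a$ ranges over a bounded set of real vectors, and the $\phi_\ell:\RR\to\RR$ are $1$-Lipschitz and vanish at $0$, then
$$\Big\|\sup_a\Big|\sum\xi_\ell\phi_\ell(a_\ell)\Big|\Big\|_{L^r}\le2\Big\|\sup_a\Big|\sum\xi_\ell a_\ell\Big|\Big\|_{L^r}.$$
\item[(P3)] \emph{Dudley's bound} \cite[Theorem~8.1.6]{Ver}. Suppose that the increments of a process are sub-Gaussian with parameter at most the distance in a metric space with covering numbers $\mathcal N(t)$. With probability at least $1-2e^{-r^2}$, its oscillation is $\lesssim\int_0^\infty\sqrt{\log\mathcal N(t)}\,dt+r\cdot\mathrm{diam}$.
\item[(P4)] \emph{Concentration on the cube} \cite[Theorem~5.3]{BLM}. Let $\xi^\ell$ be $\xi$ with its $\ell$-th sign reversed. If $\sum_\ell(Z(\xi^\ell)-Z(\xi))^2\le v$ for all $\xi$, then $\Prob(|Z-\EE Z|>t)\le2e^{-t^2/v}$.
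\end{itemize}

\section{Main results}\label{sec:main}
The statements are in Section~\ref{sec:statements} and the fast algorithm is in Section~\ref{sec:alg}. We analyze the algorithm first, since its deterministic part is also the last step in the proof of Theorem~\ref{theo:main}.

\subsection{Main theorems}\label{sec:statements}
\begin{theorem}\label{theo:main}
There is a constant $C$ with the following property. Assume (I1) or (I2). Let $V>0$ satisfy $\Prob(|\epsilon_0|\le V)\ge1/2$, and suppose that for some integer $R\ge3$,
\begin{equation}\label{eq:hyp}
n\eta\ge CR,\qquad \m\ge CV\sqrt{\frac{R\Lambda}{n}},\qquad
CRK^*\log^{10}\Big(\frac n\delta\Big(1+\frac{M^*}{V}\Big)\Big)\le n^{1-2/R}.
\end{equation}
There is an estimator, using only $y,V,\delta,R,K^*,M^*$, for which the following hold simultaneously with probability at least $1-\delta$.
\begin{itemize}
\item (\textbf{Number of sources}) It returns exactly $K$ pairs $(\hat A_k,\hat\lambda_k)$.
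\item (\textbf{Frequencies}) After relabeling, $\displaystyle|\hat\lambda_k-\lambda_k|\le\frac{CV\sqrt\Lambda}{|A_k|\,n^{3/2}}$ for every $k$.
\item (\textbf{Amplitudes}) With the same labeling, $|\hat A_k-A_k|\le CV\sqrt{\Lambda/n}$ for every $k$.
\end{itemize}
\end{theorem}

\begin{rem}
Suppose that $1/\delta$ and $M^*/V$ are bounded by powers of $n$. A fixed $R>2/\varepsilon$ allows $K^*=n^{1-\varepsilon}$ for large $n$. In comparison, \eqref{eq:MKR} implies $K\lesssim n^{1-1/(S+1)}$, since $M/\m\ge K$ and $\eta\le2\pi/K$. Thus every growth rate of $K$ allowed in \cite{MKR} for a fixed $S$ is allowed here. Taking $R=\lceil\log n\rceil$ allows $K^*\sim n/\log^{11}n$. This costs a factor $\log n$ in the separation and $\sqrt{\log n}$ in the amplitude condition, and nothing in the error bounds.
\end{rem}

\begin{rem}
For fixed $R$ and $\delta$ a negative power of $n$, the amplitude condition and both error bounds have the best possible order already for one source in Gaussian noise. The arguments are classical. Fano's inequality over about $n$ orthogonal frequencies shows that locating the source within $c/n$ requires $\m\gtrsim V\sqrt{(\log n)/n}$. Changing $\lambda_1$ or $A_1$ by $t$ moves the mean of the data by at most $|A_1|tn^{3/2}$ or $t\sqrt{2n}$, respectively, and a test with error $\delta$ needs a distance $\gtrsim V\sqrt{\log(1/\delta)}$.
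\end{rem}

We do not have a polynomial time implementation of the estimator in Theorem~\ref{theo:main}. The next theorem describes what we can do quickly.

\begin{theorem}\label{theo:fast}
There is a constant $C$ with the following property. Let $Q\ge K$, $n_0\ge0$ and $\tau>0$ satisfy $2\tau\le M^*\le2^n\tau$ and
\begin{equation}\label{eq:hypfast}
n\eta\ge C,\qquad \m\ge C\tau,\qquad CQ(\Lambda+n_0)\le n,\qquad C\omega(Q\tau)\le\min\Big(1,\frac{n}{Q^2\Lambda}\Big).
\end{equation}
Assume (I1), (I2), or
\begin{itemize}
\item[{\rm(I3)}] $\EE\epsilon_0=0$ and $C\,\EE\big(|\epsilon_0|1_{\{|\epsilon_0|>Q\tau\}}\big)\le\tau$.
\end{itemize}
Then the following holds with probability at least $1-\delta$, even if up to $n_0$ samples are replaced arbitrarily after the noise is drawn. Algorithm~1 uses $\mathcal O(n\log^2n\,\log(M^*/\tau))$ arithmetic operations and returns exactly $K$ pairs, which after relabeling satisfy
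$$|\hat A_k-A_k|\le\tau,\qquad|\hat\lambda_k-\lambda_k|\le\frac{\tau}{n|A_k|}.$$
\end{theorem}

\begin{rem}
Let $n_0=0$. The last two conditions in \eqref{eq:hypfast} hold in each of the following cases.

(a) \emph{Finite variance.} If $\EE\epsilon_0=0$, $\EE|\epsilon_0|^2\le V^2$ and $CK\Lambda\le n$, take $Q=n/(C\Lambda)$ and $\tau=CV\sqrt{\Lambda/n}$. Then $\omega(Q\tau)\le V^2/(Q\tau)^2=1/(CQ)$. Also (I3) holds, because $V^2/(Q\tau)=\tau/C$. This case includes the sub-Gaussian noise of \cite{MKR}, and needs neither (I1) nor (I2).

(b) \emph{No moments.} For any law, choose $V$ with $\omega(V)\le1/C$. A constant multiple of a fixed high quantile of $|\epsilon_0|$ will do. If $C^2K^2\Lambda\le n$, take $Q=\sqrt{n/\Lambda}$ and $\tau=V\sqrt{\Lambda/n}$.

In neither case does the algorithm need to know $K$.
\end{rem}

Finally, a restriction on $K$ cannot be avoided, however strong the sources are.

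\begin{theorem}\label{theo:lower}
Let $K\ge2$, $A>0$ and $\delta\le1/4$. There is a symmetric law with $\Prob(\epsilon_0=0)=1/2$ for which the following holds. Consider signals with at most $K+1$ sources, all of modulus $A$, at distance at least $\pi/K$ from each other and from $0$. If an estimator finds the number of sources with probability at least $1-\delta$ for each such signal, then $\Lambda\le4\lceil2n/K\rceil$.
\end{theorem}

\subsection{The univariate algorithm}\label{sec:alg}
The algorithm maintains a list $\LL$ of pairs $(B,\nu)$, which represents $f_\LL=\sum_{(B,\nu)\in\LL}B\e_\nu$. By \eqref{eq:loc}, we may fix $C_0\ge1$ so that $|\Phi_n(x)|<1/8$ for $|x|>C_0/n$. The constants $D$ and $\kappa$ come from Lemma~\ref{lem:refine}. Let $N_0$ be the least power of $2$ with $N_0\ge\pi n/\kappa$.

\medskip\noindent\textbf{Algorithm 1.} \emph{Input:} $y,Q,\tau,M^*$. \emph{Output:} the final list $\LL$.

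\noindent Start with $\LL$ empty. For $j=\lceil\log_2(M^*/\tau)\rceil,\ldots,1$, put $t=2^j\tau$ and perform the following steps.
\begin{enumerate}
\item \emph{Clip.} Let $z=\psi_h(y-f_\LL)$ with $h=8DQt$. Under (I2), replace $z$ by $z-\sigma_n(z)(0)\one$.
\item \emph{Correct.} Replace each $(B,\nu)\in\LL$ by
$\Big(B+\sigma_n(z)(\nu),\ \nu+\Re\dfrac{\sigma_n(z)'(\nu)}{B\varphi_n}\Big)$.
\item \emph{Detect.} Split $\GG=\{x\in\XX_{N_0}:|\sigma_n(z)(x)|\ge Dt\}$ into clusters by joining points at distance at most $2C_0/n$. In each cluster, choose a point $\nu$ maximizing $|\sigma_n(z)|$, and add $(\sigma_n(z)(\nu),\nu)$ to $\LL$.
\end{enumerate}
A pass requires one fast Fourier transform and a bounded number of products of a Vandermonde matrix, or its transpose, with a vector. This takes $\mathcal O(n\log^2n)$ operations \cite{Pan}. We count exact arithmetic and elementary functions at unit cost, and regard the filter values as tabulated.

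\subsection{Proof of Theorem~\ref{theo:fast}}
Call a list \emph{$t$-accurate} if it can be written as $\{(B_k,\nu_k)\}_{k\in I}$, with $I\subseteq\{1,\ldots,K\}$, so that
$$
|A_k|\ge Dt,\quad|B_k-A_k|\le t,\quad n|A_k||\nu_k-\lambda_k|\le t\quad(k\in I),\qquad\qquad|A_k|\le4Dt\quad(k\notin I).
$$
For such a list, write $g=f-f_\LL=\sum_kg^k$, where $g^k=A_k\e_{\lambda_k}$ for $k\notin I$, and
$$g^k_\ell=(A_k-B_k)e^{-i\ell\nu_k}-i\ell A_k\int_{\nu_k}^{\lambda_k}e^{-i\ell x}dx\qquad(k\in I).$$
In both cases,
\begin{equation}\label{eq:repr}
g^k_\ell=\int e^{-i\ell x}d\alpha(x)+\frac\ell n\int e^{-i\ell x}d\beta(x),
\end{equation}
where $\alpha,\beta$ are complex measures of total variation at most $4Dt$, supported within $1/n$ of $\lambda_k$. By \eqref{eq:loc}, for any $D\ge1$ and $\kappa>0$ there is $C_1>4C_0$ such that $n\eta\ge C_1$ implies
\begin{equation}\label{eq:far}
\sum_{k:\,|x-\lambda_k|\ge\eta/2}|\sigma_n(g^k)^{(j)}(x)|\le\kappa tn^j/4,\qquad x\in\TT,\ j=0,1.
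\end{equation}

\begin{lemma}\label{lem:refine}
One can choose $D\ge32$ and $0<\kappa\le1/8$ so that the following holds when $n\eta\ge C_1$. If $\LL$ is $t$-accurate and $z$ is any sequence with $\|\sigma_n(z-g)\|_\infty\le\kappa t$, then Steps 2 and 3 produce a $t/2$-accurate list.
\end{lemma}
\begin{proof}
If $\lambda_k$ is a source nearest to $x$, then \eqref{eq:bern} and \eqref{eq:far} give
\begin{equation}\label{eq:near}
|\sigma_n(z)^{(j)}(x)-\sigma_n(g^k)^{(j)}(x)|\le2\kappa tn^j,\qquad j=0,1.
\end{equation}

\emph{Step 2.} Let $k\in I$, drop the index, and let $\Delta=\nu-\lambda$ be the signed error. We have $n|\Delta|\le1/D$ and $|A/B-1|\le1/(D-1)$. Since $\sigma_n(g^k)(\nu)=A\Phi_n(\Delta)-B$, the new amplitude error is at most
$$|A|(n\Delta)^2/2+2\kappa t\le(D^{-1}+2\kappa)t.$$
Since $\sigma_n(g^k)'(\nu)=A\Phi_n'(\Delta)$, Taylor's formula gives $\sigma_n(z)'(\nu)=-A\varphi_n\Delta+\rho$ with $|\rho|\le(D^{-2}+2\kappa)nt$. The new frequency error is therefore
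$$\Delta^+=\Delta(1-\Re(A/B))+\Re(\rho/(B\varphi_n)),\qquad\text{so that}\qquad n|A||\Delta^+|\lesssim(D^{-1}+\kappa)t.$$
Fix $D$ so large that both bounds are at most $t/2$ for all small $\kappa$.

\emph{Step 3.} For $k\in I$ we have $\|\sigma_n(g^k)\|_\infty\le2t$. By \eqref{eq:near}, the source nearest to a point $x\in\GG$ thus has an index $k\notin I$, and $|A_k||\Phi_n(x-\lambda_k)|\ge Dt/2$. Hence $|A_k|\ge Dt/2$. Also $|\Phi_n(x-\lambda_k)|\ge1/8$, so $|x-\lambda_k|\le C_0/n$. As $\eta>4C_0/n$, the clusters correspond to distinct unlisted sources.

For $k\notin I$, a grid point $x_k$ nearest to $\lambda_k$ satisfies $|\sigma_n(z)(x_k)|\ge(1-\kappa)|A_k|-2\kappa t$. Thus every unlisted source with $|A_k|>2Dt$ has a cluster. Suppose that source $k$ has a cluster, with maximizer $\nu$. Then $|\sigma_n(z)(\nu)|\ge|\sigma_n(z)(x_k)|$, whether or not $x_k\in\GG$. It follows that
$$1-|\Phi_n(\nu-\lambda_k)|\le\kappa+4\kappa t/|A_k|\le2\kappa.$$
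For small $\kappa$, \eqref{eq:peak} gives $n|A_k||\nu-\lambda_k|\lesssim D\sqrt\kappa\,t$. Moreover, $|\sigma_n(z)(\nu)-A_k|\le2\kappa t+n|A_k||\nu-\lambda_k|$. Both quantities are at most $t/2$ once $\kappa$ is small enough.
\end{proof}

The next lemma takes the place of the noise estimate in \cite{MKR}. It is uniform in $g$, so the same samples can be used in every pass.

\begin{lemma}\label{lem:clip}
Fix $h>0$. With probability at least $1-\delta/n$, every sequence $g$ of the form \eqref{eq:repr} with measures of total variation at most $h/2$, supported anywhere in $\TT$, satisfies
$$
\big\|\sigma_n\big(\psi_h(g+\epsilon)-g-(\EE\psi_h(\epsilon_0))\one\big)\big\|_\infty\lesssim h\sqrt{\frac{\omega(h)\Lambda}{n}}+\frac{h\Lambda}n+\omega(h)\|\sigma_n(g)\|_\infty.
$$
\end{lemma}
\begin{proof}
By scaling, take $h=1$ and write $\omega=\omega(1)$. We treat the real parts $X_\ell=\Re\epsilon_\ell$ and $a_\ell=\Re g_\ell\in[-1,1]$; the imaginary parts are handled in the same way. Write
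$$\psi(X+a)-a=\psi(X)+\Theta(X,a),\qquad\Theta(X,a)=\int_0^a(\psi'(X+t)-1)\,dt.$$
The function $\Theta(X,\cdot)$ is $1$-Lipschitz, and it vanishes on $[-1,1]$ when $|X|\le1$. Since $\Prob(|X_\ell|>1)\le\omega$,
$$\EE\Theta(X_\ell,a_\ell)=-\theta a_\ell+\mathcal O(\omega a_\ell^2),\qquad \theta=1-\EE\psi'(X_0)\in[0,\omega].$$
We have $\|\sigma_n(a)\|_\infty\le\|\sigma_n(g)\|_\infty$. Inserting \eqref{eq:repr} for one factor and using \eqref{eq:bern}, we also get
$$\hbar_n\sum H(\ell/n)|g_\ell|^2\le\tfrac12\|\sigma_n(g)\|_\infty+\tfrac1{2n}\|\sigma_n(g)'\|_\infty\le\|\sigma_n(g)\|_\infty.$$
So the means $\EE\Theta(X_\ell,a_\ell)$ contribute $\mathcal O(\omega\|\sigma_n(g)\|_\infty)$.

For the fluctuations, put $B=\sqrt{n\omega\Lambda}+\Lambda$ and work in $L^\Lambda$. Taking a maximum of $\mathcal O(n)$ variables increases this norm by at most a constant factor. By \eqref{eq:bern}, the same is true of taking the supremum over $x$ of a trigonometric polynomial of order $<n$. Thus (P1) gives
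$$
\Big\|\sup_x\Big|\sum H(\ell/n)(\psi(X_\ell)-\EE\psi(X_\ell))e^{i\ell x}\Big|\Big\|_{L^\Lambda}+\Big\|\sup_x\Big|\sum\xi_\ell1_{\{|X_\ell|>1\}}e^{i\ell x}\Big|\Big\|_{L^\Lambda}\lesssim B.
$$
Fix $x$, and let $b_\ell$ be $H(\ell/n)\cos\ell x$ or $H(\ell/n)\sin\ell x$. Apply (P2), conditioning on $X$ for the contraction step:
$$
\Big\|\sup_g\Big|\sum b_\ell\big(\Theta(X_\ell,a_\ell)-\EE\Theta(X_\ell,a_\ell)\big)\Big|\Big\|_{L^\Lambda}\le4\Big\|\sup_g\Big|\sum\xi_\ell1_{\{|X_\ell|>1\}}a_\ell\Big|\Big\|_{L^\Lambda}\lesssim B.
$$
The last step uses \eqref{eq:repr}, \eqref{eq:bern} and the preceding display. Hence the supremum over $x$ and $g$ of all the fluctuation terms has $L^\Lambda$ norm $\lesssim B$. By Markov's inequality it is $\lesssim B$ with probability at least $1-e^{-\Lambda}$. Multiplying by $\hbar_n\le1/n$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:fast}]
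There are at most $n$ passes, and their clipping levels are deterministic. With probability at least $1-\delta$, Lemma~\ref{lem:clip} holds at all these levels. The empty list is $t$-accurate in the first pass.

Suppose that a pass starts with a $t$-accurate list. Then $g$ has the form \eqref{eq:repr} with total variations at most $4DKt\le h/2$, and $\|\sigma_n(g)\|_\infty\lesssim t$ by \eqref{eq:far}. The replaced samples change $\sigma_n$ of the clipped residual by $\mathcal O(hn_0/n)$. Therefore the clipped residual equals $g+b\one+\rho$, where $b=\EE\psi_h(\epsilon_0)$ and
$$
\|\sigma_n(\rho)\|_\infty\lesssim t\Big(Q\sqrt{\omega(Q\tau)\Lambda/n}+Q(\Lambda+n_0)/n+\omega(Q\tau)\Big)\lesssim C^{-1/2}t.
$$
For large $C$ this is at most $\kappa t/4$.

Under (I1), $b=0$. Under (I3), $|b|=|\EE(\psi_h(\epsilon_0)-\epsilon_0)|\le\tau/C\le\kappa t/4$. Under (I2), the subtraction in Step 1 replaces $b$ by $-\sigma_n(g+\rho)(0)$, whose modulus is at most $\kappa t/2$ by \eqref{eq:far}. In every case Lemma~\ref{lem:refine} applies. By induction, the final list is $\tau$-accurate. It contains every source because $\m>4D\tau$.
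\end{proof}

\subsection{Proof of Theorem~\ref{theo:main}}
Algorithm~1 clips above the largest possible entry of $f-f_\LL$, a level that grows with $K$. To obtain Theorem~\ref{theo:main}, we must clip at the level of the median of the noise. We first analyze a single block of samples, assuming that most of the frequencies are already roughly known.

Let $p\ge4$ be an integer with $N=4p\le n$, and index vectors by $-2p\le\ell<2p$. We write $|w|_2$ for the Euclidean norm and, for real vectors,
$$\langle v,w\rangle=\frac1N\sum v_\ell w_\ell,\qquad\|w\|^2=\langle w,w\rangle,\qquad\hat w(x)=\frac1N\sum w_\ell e^{i\ell x}\quad(x\in\XX_N).$$
Then $w=\sum_x\hat w(x)\e_x$ and $\|w\|^2=\sum_x|\hat w(x)|^2$. By \eqref{eq:loc},
\begin{equation}\label{eq:sigmahat}
\|\sigma_p(w)\|_\infty\lesssim\|\hat w\|_\infty.
\end{equation}
The \emph{spectrum} of $w$ is the support of $\hat w$. For $T=-T\subseteq\XX_N$, let $\VV_T$ be the space of real vectors with spectrum in $T$. Its orthogonal projector $P_T$ has diagonal entries $|T|/N$. Let $\Sigma_s$ be the set of real vectors whose spectrum has at most $s$ points. For an integer $1\le s\le N$, we put, in this subsection,
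$$\tau=\sqrt{\Lambda/N},\qquad\gamma=\Lambda^2\sqrt{s/N}\ \ge\tau.$$

\begin{lemma}\label{lem:chain}
Let the $\zeta_\ell$ be independent, real and centered, with $|\zeta_\ell|\le3$. Let $\phi$ be locally Lipschitz, with $\phi(0)=0$ and $|\phi'(t)|\le2|t|$ almost everywhere, and let $\varrho>0$. With probability at least $1-\delta/n^2$,
$$|\langle\zeta,\phi(w)\rangle|\lesssim\gamma\varrho^2\qquad\text{for all }w\in\Sigma_{5s}\text{ with }\|w\|\le\varrho.$$
\end{lemma}
\begin{proof}
By scaling, take $\varrho=1$. Since $|\phi(a)-\phi(b)|\le(|a|+|b|)|a-b|$, Hoeffding's inequality shows that the increments are sub-Gaussian with parameter $\lesssim N^{-1/2}\|w-w'\|_\infty$. We estimate the covering numbers of the index set in $\|\cdot\|_\infty$.

Each $w$ lies in $\sqrt{10s}$ times the convex hull of the vectors $\pm(\cos\ell x)_\ell$ and $\pm(\sin\ell x)_\ell$, $x\in\XX_N$. In particular, the diameter is $\lesssim\sqrt s$. Sample independently from this convex combination. For $t\lesssim\sqrt s$, Hoeffding's inequality and a union bound over $\ell$ show that some average of $\mathcal O(st^{-2}\log N)$ samples is within $t$ of $w$. Hence $\log\mathcal N(t)\lesssim st^{-2}\log^2N$. For $t\le1$, choosing the spectrum and comparing volumes gives $\log\mathcal N(t)\lesssim s\log(N/t)$.

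Using the second estimate for $t\le1$ and the first for $t>1$, we find that the entropy integral is $\lesssim\sqrt s\log^2N$. The process vanishes at $w=0$, so (P3) with $r^2=3\Lambda$ proves the lemma.
\end{proof}

Next we show that every linear functional of a robust fit to pure noise is sub-Gaussian, with a constant that does not depend on the dimension of the fit.

\begin{lemma}\label{lem:flip}
Let $\VV\subseteq\RR^N$ be a subspace whose orthogonal projector has diagonal entries at most $\theta\le320^{-2}$. Let $a\in\RR^N$, and let $G$ be a set of indices such that $|a_\ell|\le1$ on $G$ and
\begin{equation}\label{eq:coercive}
\sum_{\ell\in G}w_\ell^2\ge|w|_2^2/8,\qquad w\in\VV.
\end{equation}
Put $\psi^{[\ell]}(t)=t$ for $\ell\in G$, and $\psi^{[\ell]}=\psi$ otherwise. For each sign vector $\xi$, there is a unique $g(\xi)\in\VV$ such that
$$v(\xi):=\big(\psi^{[\ell]}(\xi_\ell a_\ell-g_\ell(\xi))\big)_\ell\perp\VV.$$
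For uniformly random $\xi$ and fixed $b$ with $|b|_2=1$, each of $|b\cdot g(\xi)|$ and $|b\cdot v(\xi)|$ exceeds $t$ with probability at most $2\exp(-t^2/90^2)$.
\end{lemma}
\begin{proof}
The orthogonality is the first order condition for minimizing, over $\VV$, the sum of the primitives of the $\psi^{[\ell]}$ evaluated at $\xi_\ell a_\ell-g_\ell$. This sum is strongly convex by \eqref{eq:coercive}, so $g(\xi)$ exists and is unique. By uniqueness, $g$ and $v$ are odd in $\xi$, and so they have mean zero.

Fix $\xi$, and put $r=\xi a-g(\xi)$. Let $\mathsf G$ and $\mathsf V$ be the matrices whose $\ell$-th columns are $g(\xi^\ell)-g(\xi)\in\VV$ and $v(\xi^\ell)-v(\xi)\in\VV^\perp$. By (P4), it suffices to bound their operator norms by $90$. We have
\begin{equation}\label{eq:flip}
\mathsf V_{k\ell}=\psi^{[k]}(r_k-\mathsf G_{k\ell})-\psi^{[k]}(r_k)+\mathsf B_{k\ell},
\end{equation}
where $\mathsf B$ is diagonal and
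$$\mathsf B_{\ell\ell}=\psi^{[\ell]}(-\xi_\ell a_\ell-g_\ell(\xi^\ell))-\psi^{[\ell]}(\xi_\ell a_\ell-g_\ell(\xi^\ell)),\qquad|\mathsf B_{\ell\ell}|\le5.$$
Let $w$ be the $\ell$-th column of $\mathsf G$. Multiply \eqref{eq:flip} by $w_k$ and sum over $k$. Orthogonality, monotonicity and \eqref{eq:coercive} yield $|w|_2^2/8\le5|w_\ell|\le5\sqrt\theta|w|_2$. Thus each column of $\mathsf G$ has norm at most $40\sqrt\theta$.

Taylor's formula turns \eqref{eq:flip} into
$$\mathsf V=-\Gamma\mathsf G+\mathsf B+\mathsf E,\qquad\Gamma=\operatorname{diag}\big((\psi^{[k]})'(r_k)\big),\qquad|\mathsf E_{k\ell}|\le\mathsf G_{k\ell}^2/2.$$
The absolute column sums of $\mathsf E$ are at most $800\theta$, and its absolute row sums are at most $\|\mathsf G\|_{\rm op}^2/2$. Schur's test gives
$$\|\mathsf E\|_{\rm op}\le20\sqrt\theta\,\|\mathsf G\|_{\rm op}\le\|\mathsf G\|_{\rm op}/16.$$
For any vector $b$, we have $\mathsf Gb\in\VV$ and $\mathsf Vb\perp\VV$. Since $0\le\Gamma\le I$ and $\Gamma_{kk}=1$ for $k\in G$,
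$$|\mathsf Gb|_2^2/8\le(\Gamma\mathsf Gb)\cdot\mathsf Gb=((\mathsf B+\mathsf E)b)\cdot\mathsf Gb.$$
Hence $\|\mathsf G\|_{\rm op}\le40+\|\mathsf G\|_{\rm op}/2$. We conclude that $\|\mathsf G\|_{\rm op}\le80$ and $\|\mathsf V\|_{\rm op}\le80+5+5$.
\end{proof}

The following proposition is the central step. If $j$ frequencies are unknown beforehand, then the reconstruction is accurate at all but $\mathcal O(\gamma j)$ grid points.

\begin{prop}\label{prop:block}
There are constants $\gamma_0,C_3>0$ such that the following holds when $\gamma\le\gamma_0$. Let $W_\ell=H(\ell/(2p))$, and let the $X_\ell$ be i.i.d., real and symmetric, with $\Prob(|X_0|\le1)\ge1/4$. Fix $T=-T\subseteq\XX_N$ with $|T|\le s$, and an integer $0\le j\le s$. Let $F=F^0+F^1$, where $F^0,F^1$ are fixed real vectors, $\|F^1\|_\infty\le\tau$, and the spectrum of $F^0$ has at most $j$ points outside $T$. From $Y=F+WX$ and $T,j,s,\Lambda$ one can construct a vector $u$ such that, with probability at least $1-\delta/n$,
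\begin{equation}\label{eq:block}
\sum_{x\in\XX_N}\big(|\sigma_p(u-F)(x)|-C_3\tau\big)_+^2\le C_3\gamma j\tau^2.
\end{equation}
\end{prop}
\begin{proof}
Call a real vector $u$ \emph{admissible} if its spectrum has at most $j$ points outside $T$, and $v=\psi(Y-u)$ passes the three tests
\begin{equation}\label{eq:tests}
\|P_Tv\|\le\tau,\qquad\|\hat v\|_\infty\le C_2\tau,\qquad|\langle v,w|w|\rangle|\le C_2\gamma\|w\|^2\quad\text{for all }w\in\Sigma_{3s}.
\end{equation}
The constant $C_2$ is fixed in Step 1. We take any admissible $u$, and $u=0$ if there is none. The conditions are semialgebraic in $(Y,u)$, so the choice can be made measurably. This is the exhaustive search mentioned earlier.

Let $G=\{\ell:|X_\ell|\le1\}$, $\alpha=\EE\psi'(X_0)\ge1/4$, $H_p=(H(\ell/p))_\ell$ and $\zeta=H_p(\psi'(X)-\alpha)$. Apply Lemma~\ref{lem:chain} to the vectors $1_G-\EE1_G$, $\psi(WX)$ and $\zeta$. For small $\gamma_0$, homogeneity gives, for all $w\in\Sigma_{5s}$,
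\begin{equation}\label{eq:events}
\langle1_G,w^2\rangle\ge\|w\|^2/8,\qquad|\langle\psi(WX),w|w|\rangle|\lesssim\gamma\|w\|^2,\qquad|\langle\zeta,w^2\rangle|\lesssim\gamma\|w\|^2.
\end{equation}
We will use two further events. Each of the five costs at most $\delta/n^2$ in probability, and $5\delta/n^2\le\delta/n$.

\emph{Step 1: an admissible vector exists.} Write $X_\ell=\xi_\ell|X_\ell|$ with independent uniform signs, and condition on the $|X_\ell|$. The first inequality in \eqref{eq:events} depends only on these. When it holds, Lemma~\ref{lem:flip} applies with $\VV=\VV_T$, $a=W|X|$ and $\theta=s/N$. Denote the resulting vectors by $g^0$ and $v^0$. Test them against the columns of $P_T$, which have norm at most $\sqrt{s/N}$, and against the vectors $(\cos\ell x)_\ell$ and $(\sin\ell x)_\ell$, $x\in\XX_N$. A union bound gives, with conditional probability at least $1-\delta/n^2$,
\begin{equation}\label{eq:oracle}
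\|g^0\|_\infty\lesssim\sqrt{s\Lambda/N}\le\gamma,\qquad\|\widehat{g^0}\|_\infty+\|\widehat{v^0}\|_\infty\lesssim\tau.
\end{equation}
Since $\|g^0\|_\infty\le1$ and $\psi$ is the identity on $[-2,2]$, we have $v^0=\psi(WX-g^0)$. Put
$$u^0=F^0+g^0,\qquad r=Y-u^0=WX-g^0+F^1.$$
Then $\|\psi(r)-v^0\|_\infty\le\tau$. Together with $P_Tv^0=0$ and \eqref{eq:oracle}, this gives the first two tests for $u^0$. Also $\|r-WX\|_\infty\lesssim\gamma$, which together with \eqref{eq:events} gives the third. So $u^0$ is admissible for a suitable absolute constant $C_2$.

\emph{Step 2: all admissible vectors are close.} Let $u$ be admissible, and put
$$g=u-u^0\in\Sigma_{3s},\qquad\Psi=\psi(r)-\psi(r-g),\qquad\phi(t)=t^2\min(|t|,1/2).$$
Since $\psi$ is nondecreasing, $\Psi_\ell g_\ell\ge0$ for all $\ell$. For $\ell\in G$ we have $|r_\ell|\le3/2$, and so $|\Psi_\ell|\ge\min(|g_\ell|,1/2)$. Consequently, entry by entry,
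\begin{equation}\label{eq:pointwise}
1_G\,g^2\le\Psi g+2\Psi g|g|,\qquad1_G\,\phi(g)\le\Psi g|g|.
\end{equation}
The vector $\Psi$ is the difference of two vectors that pass \eqref{eq:tests}, and the spectrum of $g$ has at most $2j$ points outside $T$. Therefore
$$\langle\Psi,g\rangle\le2\tau\|g\|+2C_2\tau\sqrt{2j}\,\|g\|,\qquad\langle\Psi,g|g|\rangle\le2C_2\gamma\|g\|^2.$$
By \eqref{eq:events} and \eqref{eq:pointwise}, $\|g\|^2/8\le\langle\Psi,g\rangle+4C_2\gamma\|g\|^2$. For small $\gamma_0$, it follows that $\|g\|\le\varrho$, where $\varrho$ is a fixed constant multiple of $\sqrt{j+1}\,\tau$.

This radius is deterministic, so we may apply Lemma~\ref{lem:chain} to $1_G-\EE1_G$, $\phi$ and $\varrho$. With the second inequality in \eqref{eq:pointwise}, we obtain
\begin{equation}\label{eq:spikes}
\tfrac14\langle\one,\phi(g)\rangle\le\langle1_G,\phi(g)\rangle+c\gamma\varrho^2\lesssim\gamma\varrho^2.
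\end{equation}
Thus the large entries of $g$ carry energy only $\mathcal O(\gamma\varrho^2)$, which allows us to linearize $\psi$.

\emph{Step 3: the error is small at most frequencies.} Write $\Psi=\psi'(WX)g+\rho$. Since $\psi'$ is $1$-Lipschitz with values in $[0,1]$, we have $|\rho_\ell|\le|g_\ell|\min(1,c\gamma+|g_\ell|)$. Hence $\|\rho\|^2\lesssim\gamma\varrho^2$ by \eqref{eq:spikes}. As $W=1$ on the support of $H_p$,
$$\alpha H_pg=H_p\Psi-z,\qquad z:=H_p\rho+\zeta g.$$
On $\XX_N$ we have $\sigma_p(w)=N\hbar_p\widehat{H_pw}$, with $N\hbar_p\le4$. Also $u-F=g+g^0-F^1$, and the Fourier coefficients of $\Psi$, $g^0$ and $F^1$ are all $\mathcal O(\tau)$. So \eqref{eq:sigmahat} gives
\begin{equation}\label{eq:split}
|\sigma_p(u-F)(x)|\le c\tau+16|\hat z(x)|,\qquad x\in\XX_N.
\end{equation}
Polarizing the last inequality in \eqref{eq:events}, we get $|\langle\zeta g,w\rangle|\lesssim\gamma\|g\|\|w\|$ for $w\in\Sigma_{2s}$. Therefore, for every $E\subseteq\XX_N$ with $|E|\le s$,
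\begin{equation}\label{eq:restricted}
\sum_{x\in E}|\hat z(x)|^2\le\|P_{E\cup(-E)}z\|^2\lesssim\gamma(j+1)\tau^2.
\end{equation}
Let $E_0=\{x:|\hat z(x)|>\tau\}$. If $E_0$ had $s$ or more points, \eqref{eq:restricted} would give $s\lesssim\gamma(j+1)\le2\gamma s$, which is false for small $\gamma_0$. So \eqref{eq:restricted} applies to $E_0$. For $j\ge1$, this and \eqref{eq:split} prove \eqref{eq:block}. For $j=0$, it gives $|E_0|\lesssim\gamma$. Then $E_0$ is empty, and \eqref{eq:block} holds again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Rescale so that $V=1/2$. We give the proof under (I2) and indicate the simplification under (I1) at the end. Put
$$\Lambda^*=\log\big(n(1+M^*/V)/\delta\big),\qquad J=\lceil C_4(\Lambda^*)^2\rceil,\qquad p=\lfloor n/(22R)\rfloor,\qquad K_r=\lfloor K^*n^{-r/R}\rfloor.$$
Here $C_4$ is a large constant, chosen before $C$. Note that $K_0=K^*$, $K_R=0$, and $p\eta\ge C/44$. For $E\subseteq\TT$, let $E^{(t)}$ be the set of points within $tJ/p$ of $E\cup(-E)$.

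There are $R+1$ rounds. Round $r$ uses only the samples with indices in $[b_r-2p_r,\,b_r+10p_r)$, where
$$p_r=p,\quad b_r=(10R+12r+2)p\quad(0\le r<R),\qquad\qquad p_R=Rp,\quad b_R=0.$$
These blocks are disjoint, and their indices lie in $(-n,n)$. Write $N_r=4p_r$ and $\tau_r=\sqrt{\Lambda/N_r}$.

Round $r$ receives a symmetric set $U_r\subseteq\TT$ computed from the earlier blocks, with $U_0=\emptyset$. Call a source \emph{covered} if $\{\lambda_k\}^{(1)}\subseteq U_r$. We prove the following by induction; it is clear for $r=0$.
\begin{quote}
$(*)$ The set $U_r$ is contained in at most $4K^*$ arcs of length $6J/p$. The sources that are not covered lie in at most $K_r$ arcs of length $2J/p$.
\end{quote}

\emph{Step 1: estimation on a block.} Condition on the earlier blocks, and assume $(*)$. For each integer $d$ with $N_r\le d<2N_r$, form
$$Y^d_\ell=W_\ell(y_{b_r+\ell}-y_{b_r+d+\ell}),\qquad W_\ell=H(\ell/(2p_r)),\qquad-2p_r\le\ell<2p_r.$$
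For fixed $d$, no sample occurs twice. The real parts of the noise differences are therefore i.i.d.\ and symmetric, and they lie in $[-1,1]$ with probability at least $1/4$. The same is true of the imaginary parts. The signal in $Y^d$ is
$$W\sum_kA_ke^{-ib_r\lambda_k}(1-e^{-id\lambda_k})\e_{\lambda_k}.$$
Let $F$ be its real or imaginary part, and let $F^0$ be the part of $F$ with spectrum in $\{\lambda_1,\ldots,\lambda_K\}^{(1)}$. Since $|\widehat{W\e_\lambda}(x)|\le|\Phi_{2p_r}(x-\lambda)|$, \eqref{eq:loc} gives
$$\|F-F^0\|_\infty\le cnMe^{-2\vartheta\sqrt J}\le\tau_r$$
when $C_4$ is large. Counting grid points in the arcs in $(*)$ shows that the conditions on the spectrum in Proposition~\ref{prop:block} hold with
$$T=U_r\cap\XX_{N_r},\qquad s=20K^*Jp_r/p,\qquad j=8JK_r.$$
The number $\gamma=\Lambda^2\sqrt{5K^*J/p}$ is the same in all rounds. By \eqref{eq:hyp},
\begin{equation}\label{eq:gain}
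(J\gamma)^2\lesssim RK^*(\Lambda^*)^{10}/n\le C^{-1}n^{-2/R}.
\end{equation}
In particular, $\gamma\le\gamma_0$.

Apply the proposition to the real and imaginary parts of each $Y^d$. There are $16Rp\le n$ applications in all the rounds together, so the total probability of failure is at most $\delta$. Let $\bar u$ be the average over $d$ of the resulting complex estimates. The operator $\sigma_{p_r}$ maps the average of the signals to
$$S_r=\sum_k\tilde A_k\Phi_{p_r}(\cdot-\lambda_k),\qquad\tilde A_k=A_ke^{-ib_r\lambda_k}(1-\chi_r(\lambda_k)),\qquad\chi_r(\lambda)=\frac1{N_r}\sum_{d=N_r}^{2N_r-1}e^{-id\lambda}.$$
By (I2), $|\chi_r(\lambda_k)|\le\pi/(N_r\eta)\le1/2$, so $|A_k|/2\le|\tilde A_k|\le3|A_k|/2$. Combining real and imaginary parts in \eqref{eq:block}, and then using convexity, we obtain
$$\sum_{x\in\XX_{N_r}}\big(|\sigma_{p_r}(\bar u)(x)-S_r(x)|-2C_3\tau_r\big)_+^2\le4C_3\gamma j\tau_r^2.$$
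Put $C_5=2C_3+1$, and let $E_r$ be the set of grid points where $|\sigma_{p_r}(\bar u)-S_r|>C_5\tau_r$. By \eqref{eq:gain}, $|E_r|\le32C_3J\gamma K_r\le n^{-1/R}K_r$. Hence
\begin{equation}\label{eq:bad}
|E_r|\le K_{r+1}\quad(r<R),\qquad E_R=\emptyset.
\end{equation}

\emph{Step 2: every source has a peak nearby.} Let $r<R$ and fix $k$. We claim that some $x_k\in\XX_{4p}$ satisfies
\begin{equation}\label{eq:witness}
|x_k-\lambda_k|\le J/p,\qquad|S_r(x_k)|\ge\m/4.
\end{equation}
Choose $k'$ to maximize $|\tilde A_{k'}|\exp(-\vartheta\sqrt{p|\lambda_{k'}-\lambda_k|})$. Comparison with $k$ gives $|\tilde A_{k'}|\ge\m/2$ and
$$\vartheta\sqrt{p|\lambda_{k'}-\lambda_k|}\le\log(3M/\m)\lesssim\Lambda^*.$$
Thus $|\lambda_{k'}-\lambda_k|\le(J-1)/p$ for large $C_4$. Comparison with any other index $l$, and the subadditivity of the square root, give
$$|\tilde A_l|\le|\tilde A_{k'}|\exp\big(\vartheta\sqrt{p|\lambda_l-\lambda_{k'}|}\big).$$
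Let $x_k$ be a grid point nearest to $\lambda_{k'}$. Then $|x_k-\lambda_{k'}|\le\pi/(4p)$, so $\Phi_p(x_k-\lambda_{k'})\ge\cos(\pi/4)>0.7$. By \eqref{eq:loc}, the other sources contribute to $S_r(x_k)$ at most
$$c|\tilde A_{k'}|\sum_{l\ge1}\exp(-\vartheta\sqrt{lp\eta})\le0.2\,|\tilde A_{k'}|.$$
This proves \eqref{eq:witness}.

\emph{Step 3: the next set.} For $r<R$, define
$$\GG_r=\{x\in\XX_{4p}:|\sigma_p(\bar u)(x)|>2C_5\tau_r\},\qquad U_{r+1}=\GG_r^{(2)}.$$
At distance more than $J/p$ from all sources, we have $|S_r|\le cMe^{-2\vartheta\sqrt J}\le\tau_r$. Such a point can belong to $\GG_r$ only if it belongs to $E_r$. Therefore
$$U_{r+1}\subseteq(\{\lambda_1,\ldots,\lambda_K\}\cup E_r)^{(3)},$$
which with \eqref{eq:bad} gives the first half of $(*)$ for $r+1$.

By \eqref{eq:hyp}, $\m/4>3C_5\tau_r$. If $x_k\notin E_r$, then \eqref{eq:witness} shows that $x_k\in\GG_r$, and source $k$ is covered by $U_{r+1}$. So every uncovered source lies within $J/p$ of $E_r$. By \eqref{eq:bad}, this gives the second half of $(*)$.

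\emph{Step 4: the parameters.} In round $R$, \eqref{eq:bad} and \eqref{eq:bern} give
$$\Big\|\sigma_{p_R}\Big(\bar u-\sum_k\tilde A_k\e_{\lambda_k}\Big)\Big\|_\infty\le5C_5\tau_R=:\kappa t_*.$$
Here $p_R\sim n$ and $t_*\lesssim V\sqrt{\Lambda/n}$. Start with the empty list and with $t\ge2M^*$ of the form $2^jt_*$, $j\ge1$. Apply Lemma~\ref{lem:refine} repeatedly, with $p_R$ in place of $n$, amplitudes $\tilde A_k$, and $z=\bar u-f_\LL$. We arrive at a $t_*$-accurate list $\{(B_k,\nu_k)\}$. It contains all $K$ sources because $\m/2>4Dt_*$. Return
$$\hat\lambda_k=\nu_k,\qquad\hat A_k=B_k/(1-\chi_R(\nu_k)).$$
Then $|\hat\lambda_k-\lambda_k|\le2t_*/(p_R|A_k|)$. Since $|\chi_R'|\le8p_R$, we have $|\chi_R(\nu_k)-\chi_R(\lambda_k)|\le8t_*/|\tilde A_k|\le1/4$. Consequently,
$$|\hat A_k-A_k|\le4\big(t_*+8t_*|A_k|/|\tilde A_k|\big)\le68t_*.$$
This proves the theorem under (I2).

Under (I1) the noise is already symmetric. Use the single vector $Y_\ell=W_\ell y_{b_r+\ell}$ in each round, and put $\chi_r=0$. The rest of the proof is unchanged.
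\end{proof}

\subsection{Proof of Theorem~\ref{theo:lower}}
\begin{proof}
Let $\Prob(\epsilon_0=jKA)=3^{-|j|}/2$ for $j\in\ZZ$. Let $f^0=A\e_{2\pi/K}$, and for $b=1,\ldots,K$ let
$$f^b_\ell=f^0_\ell+A\sum_{k=1}^K\exp\big(-i(\ell-b)(2k-1)\pi/K\big).$$
All these signals belong to the stated class. The added sum is $\pm KA$ when $\ell\equiv b\pmod K$, and $0$ otherwise. It thus affects at most $t=\lceil2n/K\rceil$ samples.

Let $\mathbb P_b$ be the law of the data under $f^b$, and let $Z_b=d\mathbb P_b/d\mathbb P_0$. Then $3^{-t}\le Z_b\le3^t$. Under $\mathbb P_0$, the variables $Z_1,\ldots,Z_K$ depend on disjoint sets of samples. They are therefore independent, with mean $1$ and variance at most $3^t$.

Let $E$ be the event that the estimator reports one source. Then $\mathbb P_0(E)\ge3/4$, while $\mathbb P_b(E)\le\delta$ for $b\ge1$. The lower bound on $Z_b$ gives $1/\delta\le(4/3)3^t$. The Cauchy--Schwarz inequality gives
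$$\frac12\le\mathbb P_0(E)-\frac1K\sum_{b=1}^K\mathbb P_b(E)\le\EE_0\Big|1-\frac1K\sum_{b=1}^KZ_b\Big|\le\sqrt{3^t/K}.$$
Hence $K\le4\cdot3^t$ and $n\le tK/2\le2t3^t$. Altogether, $n/\delta\le3t9^t\le27^t\le e^{4t}$.
\end{proof}

\section{The multivariate case}\label{sec:multi}
We combine Theorem~\ref{theo:main} with a version of the registration by phases used in \cite{MKR}. Let $\Delta_1,\ldots,\Delta_q$ be a basis of $\RR^q$, and let $\lambda_{j,k}\in\TT$ be the Euclidean inner product of $\Delta_j$ and $\w_k$, taken modulo $2\pi$. We observe \eqref{eq:multi}, with i.i.d.\ noise, at the $\mathcal O(qn)$ points
$$\ell\Delta_j\quad(1\le j\le q),\qquad\Delta_j+\ell\Delta_1\quad(2\le j\le q),\qquad|\ell|<n.$$

\begin{prop}
Suppose that for each $j$, the frequencies $\lambda_{j,1},\ldots,\lambda_{j,K}$ and the amplitudes $A_k$ satisfy the hypotheses of Theorem~\ref{theo:main}, with a common $\eta$. Suppose also that $\m\eta\ge16CV\sqrt{\Lambda/n}$. With probability at least $1-(2q-1)\delta$, one can recover the $K$ vectors $(\lambda_{1,k},\ldots,\lambda_{q,k})$, with error at most $CV\sqrt\Lambda/(|A_k|n^{3/2})$ in each coordinate.
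\end{prop}
\begin{proof}
Apply Theorem~\ref{theo:main} on each of the $2q-1$ lines. It remains to match the results. Put $\varepsilon=CV\sqrt{\Lambda/n}/\m\le\eta/16$. All frequency errors are at most $\varepsilon$, so the lists from the lines parallel to $\Delta_1$ are matched correctly by nearest frequency.

The amplitudes of source $k$ on the lines $\ell\Delta_1$ and $\Delta_j+\ell\Delta_1$ have ratio $e^{i\lambda_{j,k}}$. Each is estimated with relative error at most $\varepsilon$, so the argument of the estimated ratio is within $4\varepsilon$ of $\lambda_{j,k}$. It is therefore within $5\varepsilon$ of the correct frequency estimate on the line $\ell\Delta_j$, and at distance at least $11\varepsilon$ from all the others.
\end{proof}

\section{Conclusions}
The sub-Gaussian hypothesis in the point source separation theorem of \cite{MKR} can be replaced by a bound on the median size of the noise. For up to $n^{1-\varepsilon}$ sources, the detection threshold and the accuracy for each source keep their Gaussian orders. Beyond a constant multiple of $n/\log n$ sources, even their number cannot be determined in general.

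Two questions remain open. We do not know whether, without moment assumptions, these guarantees can be attained in polynomial time when $K$ is much larger than $\sqrt n$. We also have not determined the sharp powers of the logarithm when $K$ is close to $n/\log n$. The constants in the proofs have not been optimized, and no numerical experiments are reported.

\end{document}
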